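# Termination of Iterative Synthesis for Degenerate Boolean Functions

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $S_n$ be the space of real functions on $\{-1,1\}^n$. We write $\langle f\rangle$ for the average of $f$, and $(f,g)=\langle fg\rangle$. The Rademacher functions $r_0=1$, $r_i=x_i$ span the subspace $S_n^-$ of affine functions. The Walsh functions, i.e., the products of two or more distinct $x_i$, span its orthogonal complement $S_n^+$. Let $\operatorname{Sgn}$ be the sign function, with $\operatorname{Sgn}0=0$.

For a Boolean function $\phi$ with values $\pm1$, and a subspace $M$ with orthogonal projection $P$, Wong and Eisenberg [1] introduced the sequence

$$f_0=P\phi,\qquad f_{m+1}=f_m+P[\phi-\operatorname{Sgn}f_m].\tag{1}$$

It is said to *terminate* if $f_{m+1}=f_m$ for some $m$. They proved that it does so whenever $\phi=\operatorname{Sgn}y$ for some $y\in M$. With $M=S_n^-$ the result is a realization of $\phi$ as a threshold function. With $M=S_n^+$ it is a proof that no realization exists.

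A function which is the sign of no element of either subspace is called *degenerate*. The theorem of [1] does not apply to such functions, but it is observed there that the procedure terminates all the same for the degenerate function $AB+\bar AC$. We ask for which degenerate functions this happens. For $M=S_n^+$ the answer has three parts.

(a) If the iteration has a fixed point, the sequence reaches a cycle of length one or two within $2^{O(n\log n)}$ steps. Apart from the bound, this holds for every subspace $M$.

(b) A degenerate $\phi$ can have a fixed point only if it agrees with some function $\frac12(\pm r_i\pm r_j)$, $i\ne j$, wherever the latter is nonzero. As $n\to\infty$, almost all degenerate functions do have a fixed point.

(c) If $\phi$ is given by a circuit, deciding which of the two cycle lengths occurs is complete for exponential time (EXP).

Thus no efficient criterion for termination exists when $\phi$ is given by a circuit, and this conclusion needs no unproved hypothesis. Earlier results on the difficulty of predicting iterative methods [2, 3] design the constraints or the training vectors. Here the points and the projection are fixed by $n$, and only the values of $\phi$ can be chosen.

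We do not assume that $\phi$ is self-dual. The map $f(x)\mapsto x_0f(x_0x)$ commutes with $\operatorname{Sgn}$ and with the projections on the Rademacher and Walsh subspaces, and it preserves degeneracy. Hence (c) also holds for the self-dual functions emphasized in [1].

## FIXED POINTS AND CYCLES

Call $y\in M$ a *fixed point* if $P[\phi-\operatorname{Sgn}y]=0$. The inner product of this equation with $y$ gives $\langle\phi y\rangle=\langle|y|\rangle$. Therefore $y$, with zero set $Z$, is a fixed point if and only if

$$\operatorname{Sgn}y=\phi\ \text{ off } Z,\qquad P[\phi1_Z]=0.\tag{2}$$

The hypothesis of [1] is the case of empty $Z$. To treat subspaces which have no rational basis, we need the following lemma.

**LEMMA 1.** *Let $c_m$ be a sequence in a finite-dimensional Euclidean space whose increments $d_m=c_{m+1}-c_m$ lie in a finite set $D$. If the distance from $(d_m,c_m)$ to some fixed finite set tends to zero, then $c_m$ takes only finitely many values.*

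PROOF. Let $V(a,b)$ be the span of $d_a,\dots,d_{b-1}$. It suffices to show that for each $r$ there are an index $a_r$ and a finite set $F_r$ such that $c_b-c_a\in F_r$ whenever $a_r\le a\le b$ and $\dim V(a,b)\le r$. This is trivial for $r=0$. Assume it for $r-1$.

Fix one of the finitely many $r$-dimensional spaces $V$ spanned by elements of $D$. Suppose $V(a,b)=V$ with $a\ge a_{r-1}$, and let $a'$ be the last index with $V(a',b)=V$. Then $c_b-c_{a'}\in D+F_{r-1}$.

For $a\le m\le a'$, consider the indices $j\in[m,b)$ with $d_j\notin V(m,j)$. These $d_j$ form a basis of $V$, and $c_j-c_m\in F_{r-1}$ for each of them. So

$$(d_j,c_m)=(d_j,c_j)-(d_j,c_j-c_m)$$

is within $o(1)$ of a fixed finite set, uniformly as $a\to\infty$. Only finitely many bases occur. Hence the projection of $c_m$ on $V$ is $\gamma_m+o(1)$, with $\gamma_m$ in a fixed finite set $C$.

For $a\le m<a'$, the vector $d_m-(\gamma_{m+1}-\gamma_m)$ is $o(1)$ and lies in a fixed finite set. It is therefore zero when $a$ is large. Thus $c_{a'}-c_a\in C-C$, which completes the induction. ∎

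**THEOREM 1.** *Let $\phi$ be a Boolean function and $M$ any subspace of $S_n$. If a fixed point exists, there is an $N$ such that $f_{m+2}=f_m$ for all $m\ge N$. For $M=S_n^+$ or $S_n^-$, one can take $N=2^{O(n\log n)}$.*

PROOF. Let $y$ satisfy (2). If $y=0$, then $P\phi=0$ and every $f_m$ is zero. Otherwise let $\|y\|=1$, and put

$$s_m=1_Z\operatorname{Sgn}f_m,\qquad e_m=(1-1_Z)(\phi-\operatorname{Sgn}f_m).$$

By (2), $f_{m+1}-f_m=P[e_m-s_m]$. Adapting the potential of Long and Narayanan [4], define

$$E_m=\|f_m\|^2-(s_m,f_m),\qquad \delta_m=(s_m+s_{m+1},f_{m+1})\ge0.$$

Since $\|f_{m+1}\|^2-\|f_m\|^2=(e_m-s_m,f_m+f_{m+1})$, we find

$$E_{m+1}-E_m=2(e_m,f_m)+(e_m,f_{m+1}-f_m)-\delta_m.$$

The first term on the right is nonpositive. The second is at most 4, and vanishes if $e_m=0$. Let $K_m$ be the number of $j<m$ with $e_j\ne0$. As $E_0\le1$ and $E_m\ge\|f_m\|^2-\|f_m\|$,

$$\tfrac12\|f_m\|^2-\tfrac12\le E_m\le1+4K_m-\sum_{j<m}\delta_j.\tag{3}$$

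Put $\theta=2^{-n}\min_{x\notin Z}|y(x)|$. We have $(y,f_0)>0$ and $(y,f_{m+1}-f_m)=\langle|y||e_m|\rangle$, so that $\|f_m\|\ge\theta K_m$. With (3) this gives

$$K_m\le11\theta^{-2},\qquad\sum_j\delta_j\le\tfrac32+44\theta^{-2}.\tag{4}$$

Call $m$ *quiet* if $e_m=0$ and $\delta_m=0$. When $\delta_m=0$, we have $s_{m+1}=-s_m$ on the support of $s_{m+1}$. So either $s_{m+1}=-s_m$, or the support strictly shrinks. Any $2^n+2$ consecutive quiet indices therefore include an $m$ with $s_{m+1}=-s_m$ and $e_m=e_{m+1}=0$. Then $f_{m+2}=f_m$, and this persists. It remains to find such a run.

By (4), $e_m=0$ for large $m$. For these $m$ let $c_m=f_m+f_{m+1}=2f_{m+1}+Ps_m$. Its increments satisfy

$$d_m=-P[s_m+s_{m+1}],\qquad(d_m,c_m)=(d_m,s_m)-2\delta_m.$$

Since $\delta_m\to0$, Lemma 1 applies. Thus $c_m$ takes finitely many values, and so do $f_m$ and $\delta_m$. Hence all large $m$ are quiet.

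For $M=S_n^\pm$, note that any element of $M$ with the same signs as $y$ is also a fixed point. We choose one before normalizing. For $S_n^-$, take a vertex of the polyhedron given by $\phi y\ge1$ off $Z$ and $y=0$ on $Z$. For $S_n^+$, write $y=\phi(1+u)$ off $Z$, and take a basic solution $u\ge0$ of the $n+1$ equations $(y,r_i)=0$. In both cases Cramer's rule gives $1\le|y|\le2^{O(n\log n)}$ off $Z$, so $\theta^{-1}\le2^{O(n\log n)}$.

Moreover $2^nf_m$ is integer-valued, so $4^n\delta_m$ is an integer. By (4), at most $2^{O(n\log n)}$ indices are not quiet, and the bound on $N$ follows. ∎

**THEOREM 2.** *Let $M=S_n^+$. If a degenerate $\phi$ has a fixed point with zero set $Z$, then*

$$\phi1_Z=\tfrac12(\pm r_i\pm r_j)\quad\text{for some }0\le i<j\le n.\tag{5}$$

*The proportion of degenerate functions having no fixed point is at most $2^{-2^{n-3}+O(n^2)}$.*

PROOF. By (2), $\phi1_Z=\sum c_ir_i$. This is not zero, since otherwise $\phi=\operatorname{Sgn}y$. Every sum $\sum\pm c_i$ is, up to sign, a value of this function, and so is $0$ or $\pm1$. Hence $\sum|c_i|=1$, and each $1-2|c_i|$ is $0$ or $\pm1$. The case $|c_i|=1$ would make $\phi=\pm r_i$ a threshold function. This leaves (5).

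Tucker's theorem [5] states that any subspace of $\mathbb R^k$ and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. So there are $y\in S_n^+$ and $h\in S_n^-$ with $\phi y\ge0$, $\phi h\ge0$ and $\phi(y+h)>0$. Their supports are complementary because $(y,h)=0$. Both are nonempty if $\phi$ is degenerate.

If $h$ is a multiple of some $r_i\pm r_j$, then $y$ satisfies (2). Otherwise $h$, having a zero, has at least three nonzero coefficients. A sum of $k$ nonzero terms with random signs vanishes with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}$ [6]. Thus $h$ vanishes on at most $3/8$ of the cube. There are $2^{O(n^2)}$ possibilities for $\operatorname{Sgn}h$, one for each face of an arrangement of $2^n$ hyperplanes in $\mathbb R^{n+1}$. So at most $2^{3\cdot2^{n-3}+O(n^2)}$ degenerate functions lack a fixed point.

On the other hand, $2^{2^{n-1}}$ Boolean functions equal 1 wherever $x_1=1$. None is the sign of a function orthogonal to $1+r_1$, and at most $2^{O(n^2)}$ are threshold functions. The rest are degenerate. ∎

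By (5), the fixed point of a degenerate function is not zero, so termination does furnish a proof of nonseparability. For $AB+\bar AC$, the set $Z$ is given by $B=C$.

## CASCADE REPRESENTATION OF LOGICAL NETWORKS

We next describe an auxiliary process which (1) will be made to imitate. A *cascade* assigns a mass $\mu(z,\tau)\ge0$ to each $z\in\{-1,1\}^d$ and each integer threshold $\tau\ge0$. The pairs of positive mass, finite in number, are its *cells*. In round $t=0,1,\dots$ define the field

$$H_t(z)=\sum\mu(z',\tau')\,(7+z'\cdot z),\tag{6}$$

the sum being over the cells which fired in earlier rounds. Every cell $(z,\tau)$ which has not yet fired and satisfies $H_t(z)\ge\tau$ then *fires*. No cell fires twice.

A *network* is a list of $G\ge2$ gates, each of which puts its value, 0 or 1, on two output wires. A gate is either a constant or the NAND of two distinct wires from earlier gates. No wire is read twice. The output is the value of the last gate. We call a number *short* if it is a dyadic rational with $O(\log G)$ binary digits.

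**LEMMA 2.** *For each network there is a cascade, with $d=O(\log G)$ and with short masses and thresholds, such that every $H_t$ is integer-valued and a designated cell fires if and only if the output is 1. Each $\mu(z,\tau)$ can be computed in time polynomial in $\log G$ by consulting the descriptions of a bounded number of gates.*

PROOF. Cells have $z=(\epsilon,\dots,\epsilon,x)$, where the sign $\epsilon$ is repeated seven times and $x\in\{-1,1\}^D$. *Working cells* have $\epsilon=-1$ and threshold 1. *Clock cells* have $\epsilon=1$. The factor in (6) is $14+x'\cdot x$ between cells of the same kind, and $x'\cdot x$ between cells of different kinds.

*Working cells.* Each wire has four storage cells, and each gate has two helpers. Their masses and *types* are as follows.

| Cell | Mass | Type |
|---|---|---|
| storage | 1 | $(1,1,1)$ |
| first helper | 6 | $(1,1,-1)$ |
| second helper | 20 | $(1,-1,-1)$ |

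Each working cell has a distinct *address* of $A=\lceil\log_2G\rceil+4$ signs. The address lists the number of the gate, two signs selecting one of its output wires or helpers, and two final signs. The final signs are $(1,1)$ for a helper, and take all four values on a wire. Put $R=34(15+A)+1$. The vector $x$ consists of a 1, the address, and $R$ copies of the type, so that $D=1+A+3R$.

The two cells of a wire with equal final signs form its *rail 1*, and the other two its *rail 0*. The wire holds the value $X$ when exactly rail $X$ has fired. The two rails have the same mass and the same vector sum. Hence the field does not depend on which value a wire holds. This is what allows $G$ values to be stored in dimension $O(\log G)$.

*The schedule.* Gate $i$ is to be treated in rounds $20(i-1)+1,\dots,20i$. Let $m_0,m_1,m_2$ be the masses of the three types which have fired so far during this treatment. The *score* of a cell is the inner product of its type with the mass-weighted sum of the types so fired. For the three types it equals, respectively,

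$$3m_0+m_1-m_2,\qquad m_0+3m_1+m_2,\qquad-m_0+m_1+3m_2.$$

In each round one cell is *probed* at a prescribed level. If it has not yet fired, it is to fire when its score exceeds that level. The mass fired during one gate will be at most 34, so scores lie in $[-102,102]$, and the level $-103$ *forces* the cell.

A NAND gate with input values $X,Y$ is treated as follows, the cells in each line being probed one at a time.

| Cells probed | Level | Score if $XY=0$ | Score if $XY=1$ |
|---|---|---|---|
| rail 0 of both inputs | forced | | |
| first helper | 3 | 0 or 2 | 4 |
| rail 1 of both inputs | forced | | |
| rail 0 of both outputs | 13 | 12 | at least 18 |
| second helper | $-3$ | $-4$ | $-2$ |
| rail 1 of both outputs | 11 | at least 12 | 10 |
| both helpers | forced | | |

Indeed, $m_0=2(X+Y)$ after the first line and $m_0=4$ after the third, and the listed scores follow. The outputs receive $1-XY$. For a constant gate we force the proper output rails and both helpers, repeating the last probe to fill 20 rounds.

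During gate $i$, then, both helpers fire, together with one rail of each input and output wire. Their contribution to the field depends only on the description of gate $i$. Let $C_i(x)$ be the sum of $\mu(14+x'\cdot x)$ over the working cells scheduled to fire during gates $1,\dots,i-1$.

*The clock.* Suppose round $t$ belongs to gate $i$ and probes the address $w_t$ at level $\ell_t$. Let $w(x)$ be the address part of $x$. Define $U_t\in\mathbb Z^D$ by requiring, for all $x$ with first coordinate 1,

$$U_t\cdot x=-C_i(x)-R\ell_t+103R\,[w_t\cdot w(x)-A].\tag{7}$$

Put $U_0=0$. Then $|U_t\cdot x|\le200GD^2$ on the whole cube. Let $\nu=1000GD^2$. For $0\le s<20G$, clock block $s$ has one cell for every $x$, of mass

$$2^{-D}[\nu+(U_{s+1}-U_s)\cdot x]>0.\tag{8}$$

Its cells have threshold 0 if $s=0$, and $(14s-7)\nu$ otherwise. The block has total mass $\nu$, and the mass-weighted sum of its vectors $x$ is $U_{s+1}-U_s$.

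In round 0 exactly block 0 fires. Suppose that before round $t\le20G$ exactly the blocks $s<t$ have fired, and the working cells have kept to the schedule. The field at a clock cell differs from $14\nu t$ by at most $200GD^2+34GD<\nu$. So block $t$, if there is one, fires, and no later block does.

By (7), the field at a working cell is

$$R(\text{score}-\ell_t)+103R\,[w_t\cdot w(x)-A],$$

with an error of at most $34(15+A)=R-1$. Except at the probed cell this field is negative, since the bracket is at most $-2$. At the probed cell it is at least 1 if the score exceeds the level, and negative if the score is below it. The schedule is therefore kept. After round $20G$ the clock is exhausted and the last probed cell has fired, so nothing more fires.

Designate a cell of rail 1 on an output wire of the last gate. The fields are integers because the blocks fire whole. Finally, (8) involves the $C_i$ only through $C_{i+1}-C_i$, which gives the assertion on computing $\mu$. ∎

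## THE TERMINATION PROBLEM

**THEOREM 3.** *Let $M=S_n^+$. Given a Boolean circuit for $\phi$, it is EXP-complete to decide whether (1) terminates. The problem is hard even for degenerate functions having a fixed point.*

PROOF. Take $N=2^{O(n\log n)}$ from Theorem 1. Termination implies that a fixed point exists, so (1) terminates if and only if $f_{N+1}=f_N$. This can be tested exactly in exponential time.

For hardness, we convert the cascade of Lemma 2 into a Boolean function. One half of the cube will oscillate while the other half runs the cascade. The designated cell will set off corrections which stop the oscillation exactly.

*Amplification.* Let $W$ be a short integer exceeding all thresholds, and also $d+7$ times the total mass. Then $|H_t|<W$. Choose $k=O(\log W)$ so that $I=2^k-W\ge16kW^2$, and put $\Gamma=2^k+2W(d+7)$.

Let $z^*$ be the vector of the designated cell, and add $W$ to the mass of that cell. Choose $z^\circ\in\{-1,1\}^d$ with $|z^\circ\cdot z^*|\le1$. Adjoin two *trigger* cells $(\pm z^\circ,W)$, each of mass $6\Gamma$. The other cells have total mass at most $2W$.

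Nothing changes until the designated cell has fired. In the following round the field is still integer-valued and exceeds $5W$ at $\pm z^\circ$, so both triggers fire.

*The function.* Let $\xi=(\sigma,\zeta)$ and $\zeta=(z,p,q)$, where $\sigma$ consists of four signs, and $p,q$ of $k$ signs each. Thus $\xi$ has $l=4+d+2k$ coordinates. Write $\mathbf1=(1,1,1,1)$, and let $[p]$ be the integer with binary digits $(1+p_i)/2$.

The cell $(z,\tau)$ is represented by the $I$ points $(\mathbf1,z,p,q)$ with $[p]<I$ and $[q]=[p]+\tau$. Let $\bar\mu(\zeta)$ be the mass of the cell represented by $(\mathbf1,\zeta)$, or zero if there is none.

Let $\varepsilon$ be the largest power of 2 below $10^{-6}/(l\Gamma)$, and put $\eta=\varepsilon I2^{-l}$. The function

$$J(\xi)=\tfrac12+[p]-[q]+\Gamma(\sigma\cdot\mathbf1-4)$$

is affine. We can therefore choose $L(\xi)=\lambda_0+\lambda\cdot\xi$, with short coefficients, so that

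$$\lambda\cdot\xi=-\eta\,(J(\xi)-\langle J\rangle),\qquad|5\lambda_0-4-\eta\langle J\rangle|\le\eta/8.\tag{9}$$

Since $|J|\le9\Gamma$, the function $L$ is everywhere within $10^{-4}$ of $4/5$.

Let $\kappa(\sigma)$ be $1$, $-5/32$ or $-1/8$ according as $|\sigma\cdot\mathbf1|$ is 4, 2 or 0. Define

$$\rho_+(\xi)=L(\xi)+\kappa(\sigma)[\varepsilon\bar\mu(\zeta)-L(\mathbf1,\zeta)],\qquad\rho_-(\xi)=2\lambda_0-1-2\lambda\cdot\xi.$$

As $\kappa$ is even and has mean zero, the affine part of $\rho_+$ is $L$. Also

$$\rho_+(\mathbf1,\zeta)=\varepsilon\bar\mu(\zeta),\qquad\rho_+(-\mathbf1,\zeta)=\varepsilon\bar\mu(\zeta)+8\eta\Gamma.\tag{10}$$

Both values lie in $[0,14\varepsilon\Gamma]$. Elsewhere $\rho_+$ is within $10^{-3}$ of $0.9$ or $0.925$, and $\rho_-$ is everywhere within $10^{-3}$ of $0.6$. So $\rho_\pm$ take values in $[0,1]$, and $2^r\rho_\pm$ are integer-valued for some $r=O(\log G)$.

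The variables of $\phi$ are two signs $a,b$, the vector $\xi$, and $\omega=(\omega_0,\dots,\omega_r)$. Thus $n=O(\log G)$. Set $\phi=1$ when $a=1$. When $a=-1$, set $\phi=1$ if and only if

$$[(\omega_0\omega_1,\dots,\omega_0\omega_r)]<2^r\rho_b(\xi).$$

Then $\phi$ is even in $\omega$, and on the half $a=-1$ it equals 1 for a fraction $\rho_b(\xi)$ of the $\omega$.

*The states.* We have $f_m=Pg_m$, where $g_0=\phi$ and $g_{m+1}=g_m+\phi-\operatorname{Sgn}f_m$. For $j\in\{0,1\}$ and a set $F$ of points $\xi$, say that $g$ is in *state* $(j,F)$ if

- on $a=1$, it equals $jb$ plus a constant;
- on $a=-1$, it equals $\phi$, except that it equals 3 where $b=1$, $\phi=1$ and $\xi\in F$.

Thus $g_0$ is in state $(0,\emptyset)$. Put $\gamma_0=\langle\rho_+1_F\rangle$ and $\gamma=\langle\rho_+1_F\,\xi\rangle$. The restriction of $g$ to $a=-1$ has affine part $\alpha+\beta b+v\cdot\xi$, where

$$\alpha=3\lambda_0-2+\gamma_0,\qquad\beta=1-\lambda_0+\gamma_0,\qquad v=\gamma-\lambda.$$

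The affine part of $g$ on the whole cube retains the mean on each half and averages the slopes of the two halves. Hence $f=Pg$ is given by

$$\begin{aligned}f&=\tfrac12[(j-\beta)b-v\cdot\xi]&&(a=1),\\ f&=g-u,\quad u=\alpha+\tfrac12[(j+\beta)b+v\cdot\xi]&&(a=-1).\end{aligned}\tag{11}$$

By (9), (10) and the choice of $\varepsilon$, the following values are correct to within $1/100$.

| $F$ | $j$ | $f$ on $a=1$ | $u$ at $b=1$ | $u$ at $b=-1$ |
|---|---|---|---|---|
| subset of $\{\sigma=\mathbf1\}$ | 0 | $-b/10$ | $1/2$ | $3/10$ |
| subset of $\{\sigma=\mathbf1\}$ | 1 | $2b/5$ | $1$ | $-1/5$ |
| $\{\sigma\ne-\mathbf1\}$ | 0 | $-b/2$ | $17/10$ | $7/10$ |
| all $\xi$ | 1 | $0$ | $11/5$ | $1/5$ |

In the last line $\gamma_0=\lambda_0$ and $\gamma=\lambda$, so $\beta=1$ and $v=0$ exactly. There $f=0$ on $a=1$, and $\operatorname{Sgn}f=\phi$ on $a=-1$. Thus $\phi-\operatorname{Sgn}f=(1+a)/2$, and $f$ is a fixed point, whatever the output of the network. Since this $f\in S_n^+$ is nonzero and $\phi f\ge0$, the function $\phi$ is not a threshold function. Nor is it the sign of a function orthogonal to $1+a$. So $\phi$ is degenerate.

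*The simulation.* In the first two lines of the table, a step replaces $j$ by $1-j$. On $a=-1$ a correction is possible only where $j=b=g=1$. At such a vertex $f=-\frac12\eta\,\Phi_F(\xi)$, where by (11)

$$\eta\,\Phi_F(\xi)=5\lambda_0-4-\lambda\cdot\xi+3\gamma_0+\gamma\cdot\xi.$$

The value of $g$ becomes 3 if $\Phi_F>0$, and remains 1 if $\Phi_F<0$.

Suppose $F$ represents a set of cells. On the points of one cell, each of $[p]$ and $[q]$ omits exactly $W$ of its $2^k$ values. Every coordinate of $p$ and $q$ therefore has mean at most $W/I$ in absolute value. Since $2kW/I\le1/(8W)$, equations (9) and (10) give

$$\Big|\Phi_F(\xi)-J(\xi)-\sum\mu(z',\tau')(3+\sigma\cdot\mathbf1+z'\cdot z)\Big|\le\frac18+\frac1{8W}\sum\mu(z',\tau'),\tag{12}$$

with both sums over the represented cells.

Let these be the cells fired before round $t$, and suppose they do not include the triggers. The right side of (12) is at most $3/8$. At a point representing $(z,\tau)$, the value $\Phi_F$ is thus within $3/8$ of $H_t(z)-\tau+\frac12$. As $H_t$ is integer-valued, $\Phi_F$ is positive if $H_t(z)\ge\tau$ and negative otherwise. The other points with $\sigma=\mathbf1$ have $\rho_+=0$ and play no part. For $\sigma\ne\mathbf1$ we have $\Phi_F<\Gamma-2\Gamma<0$.

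Consequently steps $2t$ and $2t+1$ of (1) perform exactly round $t$ of the cascade. If the output of the network is 0, the triggers never fire. Then $j$ alternates forever, and (1) does not terminate.

If the output is 1, the triggers fire together. From then on they contribute $12\Gamma(3+\sigma\cdot\mathbf1)$ to $\Phi_F$, with an error of at most $3\Gamma/2$. All other terms total less than $9\Gamma$ in absolute value. Now $3+\sigma\cdot\mathbf1$ is at least 1, except at $\sigma=-\mathbf1$, where it is $-1$. The next two steps therefore lead to the state in the third line of the table.

From that state, one step makes $j=1$ and raises to 3 the remaining values $g=1$ on $a=-1$, $b=1$. It changes nothing else on $a=-1$. This gives the fourth line, and (1) terminates.

*The reduction.* Consider a one-tape Turing machine running for at most $T$ steps on an input $w$, with $T\ge|w|$. Its computation table is an array of $O(T^2)$ copies of a fixed circuit [7]. This circuit can be built from constants and NAND gates with no wire read twice, since two successive NANDs with the constant 1 duplicate a value.

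We obtain a network with $G=O(T^2)$ whose output records acceptance, and whose $i$th gate can be described in time polynomial in $|w|$ and $\log T$. The function $\phi$ is computable in such time as well. When $\log T$ is polynomial in $|w|$, a circuit for $\phi$ can therefore be constructed in polynomial time. ∎

**COROLLARY 1.** *There is a constant $c>0$ such that no deterministic Turing machine decides the termination of (1), for $M=S_n^+$ and degenerate functions given by circuits of size $s$, in time $2^{cn}s^{O(1)}$.*

PROOF. By the time hierarchy theorem [7], some language is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. For this language the reduction gives $n\le C|w|$ and $s=|w|^{O(1)}$, for a constant $C$. Take $c<1/C$. ∎

## CONCLUSION

The sequence (1) is a batch form of the perceptron rule. Finite termination theorems for that rule, from Novikoff [8] to the recent work of Bauschke and Tung [9], assume a strict solution. Without one, the theorem of Block and Levin [10] gives boundedness of the iterates. The estimate (4) follows the pattern of [1, 8].

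Cycles of length two are familiar in symmetric threshold networks from the work of Goles and Olivos [11]. The closest precedent for Theorem 1 is the theorem of Long and Narayanan [4] on diffusion on graphs, from which the potential and the argument of shrinking supports are taken. What is added here is the control of the errors off $Z$, and Lemma 1, which removes the need for an integer matrix.

Fearnley and Savani [2] for the simplex method, and Chatziafratis, Roughgarden and Wang [3] for online gradient descent, showed that suitably designed instances can carry out any computation in polynomial space. Theorem 3 concerns termination itself, on the complete cube. Coding a bit by two rails is a standard device. Its use here is to make the stored bits invisible to the $n+1$ coefficients through which the vertices interact.

This storage is not available for $M=S_n^-$. There $f_m$ is described by $n+1$ coefficients, and the bound of Theorem 1 shows that termination can be decided in polynomial space. The dual procedure of [1] is thus harder to predict than the primal one, unless PSPACE = EXP.

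Theorems 1 and 2 show that, for $M=S_n^+$, almost every degenerate function leads to a cycle of length one or two. We have not determined which length is the more frequent.
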